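# How Many Finite Element Modes of a Neural Operator Survive Remeshing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Operator on Riemannian Manifolds (NORM) encodes a function by its coefficients in a Laplace–Beltrami eigenbasis, so its parameters do not refer to a mesh. We ask how many modes keep their meaning when the basis is recomputed on another mesh. The setting is the linear Galerkin method on a shape-regular, quasi-uniform mesh with $n$ nodes of a compact manifold of dimension $d\ge2$. For every $\varepsilon>0$, all but $C_\varepsilon n^{2/(d+2)}$ of the first $c_\varepsilon n$ modes are unstable: for each of them, two refinements with identical geometry and connectivity give eigenfunctions with overlap below $\varepsilon$. No assumption is made on the spectrum, and rectangular boxes show that the exponent is sharp. Consequently, one approximation block shared by two meshes can have error of order at least $h^{2/(d+2)}$ on the $H^1$ unit ball, where $h$ is the mesh size, although either mesh alone allows error $O(h)$. We also show that a mode-wise block with at most $cn$ modes transfers to all refinements in operator norm only if its weights are nearly constant on $O(n^{2/(d+2)})$ groups of modes.

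**Keywords:** Neural operator, Riemannian manifold, Discretisation independence, Finite element eigenfunctions, Lower bound

## 1. Introduction

A surrogate model for a physical field is more useful if it can be trained on one mesh and applied on another. The Fourier Neural Operator (FNO) [2] supports this on uniform periodic grids, where each mode below the Nyquist frequency represents the same function at every resolution. Chen et al. [1] extended the idea to surfaces and solids. Their NORM replaces Fourier modes by eigenfunctions of the Laplace–Beltrami operator (LBO). They proved that one approximation block is universal, and observed that its parameters do not depend on the discretisation. However, the eigenfunctions must be computed from a mesh, and the parameters address them by their position in the spectrum. A block can therefore be reused only to the extent that "the $k$-th eigenfunction" means the same thing on both meshes.

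Filters indexed in this way are known to be fragile [3, 4]. The positive results concern filters that vary regularly with the eigenvalue [4, 6], or that give similar weights to nearby eigenvalues [5]. These are sufficient conditions. In numerical analysis, Zhang [7] and Xie and Zhang [8] counted reliable finite element *eigenvalues*. Their $L^2$ lower bound for linear-element eigenfunctions has order $h^2\lambda_k\asymp(k/n)^{2/d}$, which is small whenever $k=o(n)$. The closest work is that of Sauter [9], who gave sufficient mesh widths in terms of the size and spacing of the eigenvalues. Their sharpness was examined experimentally in [10].

Comparing the discretisation error with the mean eigenvalue spacing, as in [9] or the Davis–Kahan theorem [11], suggests a threshold of $n^{2/(d+2)}$ modes. This comparison only locates the point where an upper bound stops working. A change of mesh might shift neighbouring eigenvalues together without mixing their eigenfunctions, and little is known about individual eigenfunctions of a general manifold.

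This paper proves that the threshold is a real obstruction on every compact manifold, for linear Galerkin elements on quasi-uniform meshes. Among the first $cn$ modes, only $O(\sqrt n)$ are stable on a surface and only $O(n^{2/5})$ in a solid. We derive lower bounds for both forms of the approximation block in [1], and show that boxes attain the mode count. To our knowledge, no such count was previously known for finite element eigenfunctions.

Several tools are borrowed. Splitting eigenvalue clusters by a potential appears in the work of Dietlein and Elgart [12]. Lemma 2 was suggested by the differentiability of operator Lipschitz functions [13] and uses the classical Hilbert matrix argument for triangular truncation [14]. Lemma 3 is an energy iteration of the kind used in regularity lemmas. The Gaussian averaging in S2 comes from the little Grothendieck inequality, and the Fourier argument in S3 comes from Bhatia, Davis and McIntosh [15].

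## 2. Approximation blocks under remeshing

### 2.1 Problem definition

Let $\mathcal M$ be a compact connected Riemannian manifold of dimension $d\ge2$, with Lipschitz or empty boundary. A *mesh of size $h\le1$ and quality $\kappa$* is a finite simplicial complex $\mathcal T$ of Euclidean $d$-simplices such that:

- each simplex has diameter at most $h$ and inradius at least $h/\kappa$;
- the polyhedron $\Omega=\bigcup_{T\in\mathcal T}T$, with its intrinsic metric, is $\kappa$-bi-Lipschitz homeomorphic to $\mathcal M$.

The number of nodes satisfies $n\asymp h^{-d}$. Constants $c,C>0$ depend only on $\mathcal M$, $\kappa$ and any parameter shown as a subscript. Norms and inner products of functions are those of $L^2(\Omega)$.

Let $V(\mathcal T)$ be the space of continuous piecewise linear functions. The discrete LBO eigenpairs solve

$$\int_\Omega\nabla\phi_k\cdot\nabla v=\lambda_k\int_\Omega\phi_kv\quad\text{for all }v\in V(\mathcal T),\qquad 0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}.$$

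On a surface this is the cotangent Laplacian with the consistent mass matrix and natural boundary conditions. On each mesh $\mathcal S$ we fix a real orthonormal eigenbasis $(\phi_k^{\mathcal S})$, ordered by eigenvalue. Our lower bounds hold for every rule that chooses the signs and the bases of multiple eigenspaces.

The approximation block of [1] on $\mathcal S$ is $\mathcal N_{\mathcal S}=\mathcal D_{\mathcal S}\circ\mathcal R\circ\mathcal E_{\mathcal S}$, where

$$\mathcal E_{\mathcal S}(a)=\big(\langle a,\phi_k^{\mathcal S}\rangle\big)_{k<m},\qquad \mathcal R:\mathbb R^m\to\mathbb R^{m'},\qquad \mathcal D_{\mathcal S}(y)=\sum_{k<m'}y_k\phi_k^{\mathcal S}.$$

Only a mild form of remeshing is needed. Let $\mathrm{Ref}(\mathcal T)$ consist of the meshes obtained by inserting one node in each simplex and joining it to the vertices of that simplex. We require all barycentric coordinates of the new nodes to be at least

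$$p_{\min}=\frac1{2(d+1)^2\kappa^2}.$$

These meshes are uniformly shape-regular, have the same connectivity, and triangulate the same polyhedron $\Omega$.

**Definition.** An index $k$ is *$\varepsilon$-stable* if $|\langle\phi_k^{\mathcal S},\phi_k^{\mathcal S'}\rangle|\ge\varepsilon$ for all $\mathcal S,\mathcal S'\in\mathrm{Ref}(\mathcal T)$.

On $\mathcal T$ and all its refinements we have the standard bounds

$$ck^{2/d}\le\lambda_k\le Ck^{2/d},\qquad 1\le k\le cn.\tag{1}$$

The lower bound follows from the min–max principle and Weyl's law on $\mathcal M$. For the upper bound, choose $k+1$ disjoint balls of radius $r\asymp k^{-1/d}$ with $r\ge8h$. The nodal interpolants of the functions $(r/2-\text{distance to the centre})_+$ have disjoint supports and Rayleigh quotients $O(r^{-2})$.

### 2.2 Constructing potentials using mesh refinement

The positions of the inserted nodes act on the inverse Laplacian like a potential that can be prescribed independently on each simplex.

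Let $L^2_0$ be the mean-zero subspace. The discrete Green operator $G_{\mathcal S}$ sends $f\in L_0^2$ to the function $w\in V(\mathcal S)\cap L^2_0$ satisfying $\int\nabla w\cdot\nabla v=\int fv$ for all $v\in V(\mathcal S)$. Its nonzero eigenvalues are $1/\lambda_k^{\mathcal S}$, $k\ge1$.

"Piecewise constant" always refers to $\mathcal T$, and $\bar u$ denotes the orthogonal projection of $u$ onto piecewise constant functions. Put

$$\tau=\frac{h^2}{(d+1)^4\kappa^2},\qquad Q=\{t\text{ piecewise constant}:\ \tfrac12\le t\le1\}.$$

**Lemma 1. Refinement as a potential.** *There are meshes $\mathcal T_t\in\mathrm{Ref}(\mathcal T)$, $t\in Q$, and a constant $L=L(d,\kappa)\ge1$ with the following properties. Set $\mathcal T_0=\mathcal T$ and $H_t=G_{\mathcal T_t}/\tau$. For $s,t\in Q\cup\{0\}$ and $u,v\in L_0^2$,*

$$0\le H_t-H_0\le2,\qquad \|H_s-H_t\|\le L\|s-t\|_\infty,\tag{2}$$

$$\Big|\langle u,(H_s-H_t)v\rangle-\int(s-t)\bar u\bar v\Big|\le L\|s-t\|_\infty\big(\|u-\bar u\|\|v\|+\|u\|\|v-\bar v\|\big).\tag{3}$$

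*Proof.* Let $\xi_0,\dots,\xi_d$ be the barycentric coordinates of a simplex $T$, so that $1/h\le|\nabla\xi_i|\le\kappa/(2h)$. A new node with coordinates $p=(p_i)$ adds the basis function $\beta_T=(d+1)\min_i(\xi_i/p_i)$, extended by zero. The subsimplices have volumes $p_i|T|$, and integration gives

$$\int\beta_T=|T|,\qquad\int\beta_T^2=\frac{2(d+1)}{d+2}|T|,\qquad \frac1{|T|}\int|\nabla\beta_T|^2=e_T(p):=(d+1)^2\sum_i\frac{|\nabla\xi_i|^2}{p_i}.$$

Parametrise the segment from the barycentre to one vertex by $[0,1)$. Along it, $e_T$ is convex, starts at a value at most $1/(4\tau)$, and tends to infinity. Its slope is therefore at least $3/(4\tau)$ wherever $e_T\ge1/\tau$.

For $t_T\in[\frac12,1]$, place the node at the unique point of the segment with $e_T(p)=1/(\tau t_T)$. This point is a Lipschitz function of $t_T$, and $e_T\le2/\tau$ implies $p_i\ge p_{\min}$. Hence $\beta_T$ is Lipschitz in $t_T$ in the supremum norm, with a constant depending only on $d$ and $\kappa$.

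Every $v\in V(\mathcal T)$ has constant gradient on $T$, and $\beta_T$ vanishes on $\partial T$. Thus the functions $\beta_T$ are orthogonal in energy to $V(\mathcal T)$ and to each other. The Galerkin equations decouple, giving

$$\langle u,(H_t-H_0)v\rangle=\sum_T\frac{t_T}{|T|}\langle u,\beta_T\rangle\langle v,\beta_T\rangle .$$

Since the supports have disjoint interiors, (2) follows. The same formula gives $\langle\bar u,(H_s-H_t)\bar v\rangle=\int(s-t)\bar u\bar v$, and together with (2) this gives (3). ∎

Write $\mu_1(t)\ge\mu_2(t)\ge\cdots$ for the nonzero eigenvalues of $H_t$ and $\phi_k^t$ for the chosen eigenfunctions. By (2), each $\mu_k$ is $L$-Lipschitz. By (1),

$$\mu_k(t)\asymp(n/k)^{2/d},\qquad1\le k\le cn.\tag{4}$$

Call $k$ *$\eta$-resolved* if, for all $t\in Q\cup\{0\}$, every $u$ in the spectral subspace of $H_t$ for $[\mu_k(t)-1,\infty)$ satisfies $\|u-\bar u\|\le\eta\|u\|$. All smaller indices are then $\eta$-resolved too. When $\mu_k(t)>1$, the Poincaré inequality on each simplex gives, for such $u$,

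$$\|u-\bar u\|^2\le h^2\|\nabla u\|^2\le\frac{h^2\|u\|^2}{\tau(\mu_k(t)-1)}.$$

By (4), **every index $1\le k\le c_\eta n$ is $\eta$-resolved.**

### 2.3 Instability of LBO eigenfunctions

**Theorem 1. Number of stable modes.** *Let $0<\varepsilon<1$. For every mesh as in Section 2.1, at most $C_\varepsilon n^{2/(d+2)}$ of the indices $1\le k\le c_\varepsilon n$ are $\varepsilon$-stable.*

The complete proof is in Supplementary Materials S1. It shows that a short interval cannot contain the values $\mu_k$ of $\lceil2/\varepsilon^2\rceil$ stable resolved modes. If it did, a suitable potential would push part of their spectral mass out of the interval. At the same time, stability and the ordering of the eigenvalues force these eigenvalues to stay together at some scale. The step can therefore be repeated until too little mass remains. The count then follows from (4).

For an index that is not $\varepsilon$-stable, one of the two computed eigenfunctions makes an angle of at least $\frac12\arccos\varepsilon$ with the exact eigenfunction of $\Omega$. This happens even in the range $n^{2/(d+2)}\ll k\ll n$, where the number of nodes per wavelength tends to infinity.

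## 3. Results

We now consider the two approximators used in [1]: the arbitrary map in its universal approximation theorem, and the mode-wise linear map in its implementation. We then show that the mode counts are attained.

### 3.1 Arbitrary approximators (Case 1)

Let $K=\{a:\|a\|^2+\|\nabla a\|^2\le1\}$. Call $\mathcal G:L^2\to L^2$ *admissible* if it is $1$-Lipschitz and $\mathcal G(K)\subset K$. We use Clément's quasi-interpolant $\mathcal I$ into $V(\mathcal T)$ [16], which satisfies

$$\|a-\mathcal Ia\|\le Ch\|\nabla a\|,\qquad\|\nabla\mathcal Ia\|\le C\|\nabla a\|.\tag{5}$$

On any one mesh $\mathcal S\in\mathrm{Ref}(\mathcal T)$, every admissible operator can be approximated on $K$ with error $Ch$. To see this, keep all modes and take $\mathcal R=\mathcal E_{\mathcal S}\circ\mathcal G\circ\mathcal D_{\mathcal S}$. The error is at most the sum of the projection errors of $a$ and $\mathcal G(a)$, which (5) controls. Sharing $\mathcal R$ between two meshes changes the exponent.

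**Theorem 2. Accuracy of a shared block.** *For every mesh as in Section 2.1 with $h\le c$, there are $\mathcal S,\mathcal S'\in\mathrm{Ref}(\mathcal T)$ and an admissible linear operator $\mathcal G$ of rank one such that, for all mode numbers $m,m'$ and every map $\mathcal R:\mathbb R^m\to\mathbb R^{m'}$,*

$$\sup_{a\in K}\|\mathcal G(a)-\mathcal N_{\mathcal S}(a)\|+\sup_{a\in K}\|\mathcal G(a)-\mathcal N_{\mathcal S'}(a)\|\ge c\,h^{2/(d+2)}.$$

*Proof.* Theorem 1 gives $1\le k\le Cn^{2/(d+2)}$ and two refinements for which $\psi=\phi_k^{\mathcal S}$ and $\psi'=\phi_k^{\mathcal S'}$ satisfy $|\langle\psi,\psi'\rangle|<\frac12$. By (1), both $\alpha\psi$ and $\alpha\psi'$ lie in $K$ for some $\alpha\ge ch^{2/(d+2)}$.

Let $\lambda=\lambda_k^{\mathcal S}$, so that $c\le\lambda\le Ch^{-2}$. The eigenvalue equation and (5) give

$$|\langle a,\psi\rangle|\le\|a-\mathcal Ia\|+\lambda^{-1/2}\|\nabla\mathcal Ia\|\le C\lambda^{-1/2}\|\nabla a\|.$$

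The $H^1$ norm of $\psi$ is $\sqrt{1+\lambda}$. Hence $\mathcal G(a)=c_0\langle a,\psi\rangle\psi$ is admissible for a small constant $c_0$.

The input $\alpha\psi$ on $\mathcal S$ and the input $\alpha\psi'$ on $\mathcal S'$ have the same code. Let $y$ be its image under $\mathcal R$. By orthonormality, the first error is

$$\|\mathcal D_{\mathcal S}y-c_0\alpha\psi\|=\|\mathcal D_{\mathcal S'}y-c_0\alpha\psi'\|.$$

The second error is $\|\mathcal D_{\mathcal S'}y-c_0\alpha\langle\psi',\psi\rangle\psi\|$. Their sum is at least $c_0\alpha\|\psi'-\langle\psi',\psi\rangle\psi\|\ge c_0\alpha\sqrt3/2$. ∎

The worst-case rate therefore falls from $h$ to at best $h^{1/2}$ on surfaces and $h^{2/5}$ in solids, however large the network $\mathcal R$ is.

### 3.2 Mode-wise approximators (Case 2)

The implemented block assigns a channel-mixing matrix $R_k\in\mathbb R^{d_v\times d_v}$ to each mode:

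$$A_{\mathcal S}v=\sum_{k=0}^{n-1}\big(R_k\langle v,\phi_k^{\mathcal S}\rangle\big)\phi_k^{\mathcal S},\qquad v\in L^2(\Omega;\mathbb R^{d_v}).$$

Discarded modes have $R_k=0$. Define the *transfer error* in operator norm by

$$\delta(R)=\sup_{\mathcal S\in\mathrm{Ref}(\mathcal T)}\|A_{\mathcal S}-A_{\mathcal T}\|.$$

The next bound applies to every choice of weights, including trained ones.

**Theorem 3. Necessary condition for transfer.** *Let $\mathcal T$ be a mesh as in Section 2.1, with eigenvalues $\lambda_k$. If $1\le j,k\le cn$ and $|\lambda_j^{-1}-\lambda_k^{-1}|\le ch^2$, then*

$$\|R_j-R_k\|\le60\,\delta(R).$$

*Consequently, the indices $1\le k\le cn$ can be partitioned, independently of $R$, into at most $Cn^{2/(d+2)}$ intervals on each of which the weights vary by at most $60\,\delta(R)$.*

The proof is in S2. The results of [4, 5] show that giving similar weights to nearby eigenvalues, with suitable regularity, is sufficient for stability. Theorem 3 shows that it is necessary even when the geometry stays exactly the same.

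### 3.3 Rectangular boxes (Case 3)

For $\omega\in[1,2]^d$, let $\Omega_\omega=\prod_i[0,\omega_i^{-1/2}]$. In this section, $\phi_k$ denotes its exact Neumann eigenfunctions, and constants depend only on $d$ and $\kappa$.

**Theorem 4. Attainment of the bound.** *Let $d\ge2$, $0<\delta<1$ and $h^2\le c\delta$, and put $m_h=(\delta/h^2)^{d/(d+2)}$. For each $\omega$ in a set of measure at least $9/10$, there is an index set $I\subset[1,Cm_h]$ with $|I|\ge cm_h$ and the following property. If $\mathcal S$ is a triangulation of $\Omega_\omega$ of size $h$ and quality $\kappa$, or a refinement of one, then after a choice of signs*

$$\Big\|\sum_{k\in I}y_k(\phi_k^{\mathcal S}-\phi_k)\Big\|\le\delta|y|\qquad\text{for all }y\in\mathbb R^I.$$

The proof is in S3.

### 3.4 Analysis

For fixed $\delta$, we have $m_h\asymp n^{2/(d+2)}$. Two refinements give eigenfunctions within $2\delta$ of each other at every index of $I$, so their overlap is at least $1-2\delta^2$. Theorem 1 is therefore sharp up to its constant for every fixed $\varepsilon\in(0,1)$.

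Weights supported on $I$ with $\|R_k\|\le1$ have transfer error at most $4\delta$. Take $\delta<1/240$ and weights equal to zero or the identity. Then no two indices of $I$ can share an interval in Theorem 3, so that count is also sharp.

The good set of $\omega$ depends on $h$. By Fatou's lemma, a set of measure at least $9/10$ is good for infinitely many dyadic values of $h$. The exponent thus cannot be improved even on a fixed manifold.

## 4. Discussion

NORM's parameters can be evaluated on any sufficiently large mesh, but only a vanishing fraction of the resolved modes keep their identity under all refinements. Lemma 1 shows why. Remeshing perturbs $1/\lambda$ through an adjustable potential of size $h^2$, and the resolved spectrum occupies only $O(n^{2/(d+2)})$ intervals of that length. Natural responses are to tie weights within these intervals, or to compute one basis and interpolate it to the other meshes.

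The results have the following limits.

- They are worst-case statements. The two refinements in Theorem 1 depend on the index, and the operator in Theorem 2 depends on the mesh.
- They are asymptotic, and the constant $C_\varepsilon$ from our proof is very large. They do not conflict with the experiments of [1], which train and test on the same mesh.
- They concern linear Galerkin elements and the $L^2$ encoder. Lumped masses, higher-order elements and the nodal pseudo-inverse encoder are not treated.
- Theorems 2 and 3 concern one block. A deep network also has pointwise layers, and with positional inputs it can be universal using only the constant mode [17].

The mode counts are sharp, but we do not claim that the accuracy exponent in Theorem 2 is. It also remains open how many modes a single pair of meshes can disturb simultaneously on a general manifold.

# Supplementary Materials

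Throughout, $t_*\equiv\frac34$ is the centre of $Q$. A *direction* is a piecewise constant function $U$ with $\|U\|_\infty\le1$. For given indices $j<k$, we write

$$g(t)=\mu_j(t)-\mu_k(t).$$

This function is nonnegative and $2L$-Lipschitz.

## S1. Proof of Theorem 1

### S1.1 Stable eigenvalues stay together

**Lemma 2.** *For each $a\in(0,1)$ there is $b=b(a,\varepsilon,L)\in(0,1)$ with the following property. Let $j<k$ be $\varepsilon$-stable and $b$-resolved. Suppose that $U$ is a direction, $\theta_0>0$, $t\pm\theta_0U\in Q$ and $g(t)\le b\theta_0$. Then $g(t+\theta U)\le a\theta$ for some $\theta\in[b\theta_0,\theta_0]$.*

*Proof.* Choose an integer $N$ with $a\varepsilon^4(\log N-1)>32$, and set

$$q=\frac{a\varepsilon^4}{24L},\qquad b=q^N,\qquad\theta_p=q^p\theta_0\quad(1\le p\le N).$$

Then $4LbN\le1$. Abbreviate the parameter $t+xU$ to $x$, and let $o_i(x,y)=\langle\phi_i^x,\phi_i^y\rangle$ for $i=j,k$. Stability gives $\varepsilon^2\le o_i^2\le1$.

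**Step 1: Upper bound from Hilbert's inequality.** The eigenvalue equations imply

$$(\mu_i(x)-\mu_i(y))\,o_i(x,y)=\langle\phi_i^x,(H_x-H_y)\phi_i^y\rangle.$$

By (3), the kernel

$$W(x,y)=\frac{g(x)-g(y)}{x-y}\,o_j^2o_k^2$$

differs by at most $4Lb$ from

$$o_jo_k^2\,\langle U\bar\phi_j^x,\bar\phi_j^y\rangle-o_j^2o_k\,\langle U\bar\phi_k^x,\bar\phi_k^y\rangle.$$

Each of these two terms has the form $\langle\Phi(x),\Psi(y)\rangle$, with vectors of norm at most one in the fourth tensor power of $L^2$. Hilbert's inequality states that the matrix with entries $1/(l-p)$ and zero diagonal has norm at most $\pi$. Applying it coordinatewise gives

$$\sum_{p\ne l}\frac{W(\theta_p,-\theta_l)}{l-p}\le2\pi N+4LbN^2<8N.\tag{6}$$

**Step 2: Lower bound from the ordering.** Suppose that $g(\theta_p)>a\theta_p$ for all $1\le p\le N$. Since $g(0)\le\theta_N$, we have $0\le g(\pm\theta_p)\le3L\theta_p$. The quotient

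$$\frac{g(\theta_p)-g(-\theta_l)}{\theta_p+\theta_l}$$

is therefore at least $a/2-3Lq\ge3a/8$ when $p<l$, and at most $3Lq=a\varepsilon^4/8$ when $p>l$. Hence $W(\theta_p,-\theta_l)\ge3a\varepsilon^4/8$ in the first case and $W(\theta_p,-\theta_l)\le a\varepsilon^4/8$ in the second. The sum in (6) is at least

$$\frac{a\varepsilon^4}4\sum_{p<l}\frac1{l-p}\ge\frac{a\varepsilon^4}4N(\log N-1)>8N,$$

a contradiction. ∎

### S1.2 Removing spectral mass

Let $J=\lceil2/\varepsilon^2\rceil$. Let $I$ be a set of $J$ indices that are $\varepsilon$-stable, with least element $j$ and greatest element $k$. Put $f_i=\phi_i^{t_*}$ for $i\in I$. Denote by $P(t,w)$ the spectral projection of $H_t$ for $[\mu_j(t)-w,\mu_j(t)+w]$, and define

$$F(t,w)=\Big(\sum_{i\in I}\|P(t,w)f_i\|^2\Big)^{1/2}.$$

For $0<\gamma\le1$, call $(t,w)$ a *$\gamma$-window* if $w>0$, the ball of radius $w$ about $t$ in the supremum norm lies in $Q$, and $g(t)\le\gamma w$. The range of $P(t,w)$ then contains every $\phi_i^t$ with $i\in I$. Stability gives $\|P(t,w)f_i\|\ge\varepsilon$, so

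$$2\le F(t,w)^2\le J.\tag{7}$$

**Lemma 3.** *There is $\sigma=\sigma(\varepsilon,L)>0$ such that, for each $\gamma'\in(0,1]$, some $\gamma=\gamma(\gamma',\varepsilon,L)\in(0,\gamma']$ has the following property. If $k$ is $\gamma$-resolved and $(t,w)$ is a $\gamma$-window, then there is a $\gamma'$-window $(t',w')$ with*

$$F(t',w')\le F(t,w)-\sigma.$$

*Proof.* Put $c_1=1/(576L^2J)$. Choose $\sigma\in(0,\frac12]$ so that

$$(2\sigma\sqrt J)^{1/2}+3L\sigma\sqrt J+\sigma\le\frac{c_1}{2\sqrt J}.\tag{8}$$

Let $b$ be given by Lemma 2 with $a=\gamma'/8$. Choose $\gamma$ so small that

$$\sqrt\gamma\le\min(\gamma',\,b\sigma/8),\qquad\gamma^2+4L\gamma\le\tfrac14.$$

**Step 1: Shrinking the window.** Let $w_0=\sqrt\gamma\,w$. Then $(t,w_0)$ is a $\gamma'$-window, so we are done if $F(t,w_0)\le F(t,w)-\sigma$. Assume otherwise. Decompose

$$f_i=f_i^{\rm in}+f_i^{\rm mid}+f_i^{\rm out}$$

using the projections $P(t,w_0)$, $P(t,w)-P(t,w_0)$ and $1-P(t,w)$. Then

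$$\sum_i\|f_i^{\rm mid}\|^2=F(t,w)^2-F(t,w_0)^2\le2\sigma\sqrt J.\tag{9}$$

**Step 2: Choosing a potential.** The positive operator $\Sigma=\sum_if_i^{\rm in}\otimes f_i^{\rm in}$ has norm at most one, because the $f_i$ are orthonormal. Its rank is at most $J$, and its trace is at least $2$ by (7). Its second eigenvalue is thus at least $1/J$. So there are orthonormal $u,v$ in the range of $P(t,w_0)$ with

$$\Sigma\ge J^{-1}(u\otimes u+v\otimes v).\tag{10}$$

Since $k$ is $\gamma$-resolved, we have $\int(\bar u^2+\bar v^2)\ge2(1-\gamma^2)$. Pointwise,

$$|\bar u^2-\bar v^2|+2|\bar u\bar v|\ge\bar u^2+\bar v^2.$$

Rotating the pair $(u,v)$ by $45^\circ$ exchanges the two terms on the left and preserves (10). We may therefore assume that $\int|\bar u^2-\bar v^2|\ge1-\gamma^2$. Put $U=\operatorname{sign}(\bar u^2-\bar v^2)$.

Apply Lemma 2 with $\theta_0=\sigma w$. It gives $\theta\in[b\sigma w,\sigma w]$ with $g(t+\theta U)\le\gamma'\theta/8$. Set

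$$t'=t+\theta U,\qquad w'=\theta/8.$$

Since $\theta+w'\le w$, this is a $\gamma'$-window. Moreover, $w_0\le\theta/8$.

**Step 3: Loss of inner mass.** Write $P'=P(t',w')$, $X=H_{t'}-\mu_j(t')$ and $Y=H_t-\mu_j(t)$. Then $\|X-Y\|\le2L\theta$. By (3),

$$\langle u,Xu\rangle-\langle v,Xv\rangle\ge\theta(1-\gamma^2-4L\gamma)-2w_0\ge\theta/2.$$

One vector $z\in\{u,v\}$ therefore satisfies $|\langle z,Xz\rangle|\ge\theta/4$. Also $\|Xz\|\le w_0+2L\theta\le3L\theta$. It follows that

$$\theta/4\le w'+3L\theta\,\|(1-P')z\|,$$

so $\|(1-P')z\|\ge1/(24L)$. By (10),

$$\sum_i\|(1-P')f_i^{\rm in}\|^2=\operatorname{tr}\big((1-P')\Sigma\big)\ge c_1.$$

Consequently,

$$\Big(\sum_i\|P'f_i^{\rm in}\|^2\Big)^{1/2}\le\big(F(t,w)^2-c_1\big)^{1/2}\le F(t,w)-\frac{c_1}{2\sqrt J}.\tag{11}$$

**Step 4: Combining the three parts.** We can write $f_i^{\rm out}=Yz_i$ with $\|z_i\|\le1/w$. Since $\|P'Y\|\le w'+2L\theta\le3L\theta$, we get $\|P'f_i^{\rm out}\|\le3L\sigma$. The triangle inequality, (9) and (11) give

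$$F(t',w')\le F(t,w)-\frac{c_1}{2\sqrt J}+(2\sigma\sqrt J)^{1/2}+3L\sigma\sqrt J.$$

By (8), the right side is at most $F(t,w)-\sigma$. ∎

### S1.3 Counting the stable modes

Let $M=\lceil\sqrt J/\sigma\rceil$ and $\gamma_M=1$. Define $\gamma_{M-1},\dots,\gamma_0$ successively by Lemma 3, obtaining $\gamma_{r-1}$ from $\gamma'=\gamma_r$. The smallest of these numbers is $\gamma_0$, and it depends only on $\varepsilon$ and $L$. Choose $c_\varepsilon$ so that all indices up to $c_\varepsilon n$ are $\gamma_0$-resolved and satisfy (4).

Suppose that an interval of length $\gamma_0/4$ contains $\mu_i(t_*)$ for $J$ stable indices in this range. Then $(t_*,\frac14)$ is a $\gamma_0$-window for these indices. Applying Lemma 3 a total of $M$ times gives a window with $F\le\sqrt J-M\sigma\le0$, contrary to (7). Each such interval therefore accounts for fewer than $J$ stable indices.

Put $m_*=n^{2/(d+2)}$. By (4), every index with $m_*<i\le c_\varepsilon n$ satisfies

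$$0<\mu_i(t_*)\le C(n/m_*)^{2/d}=Cm_*.$$

The number of stable indices is thus at most $m_*+J(4Cm_*/\gamma_0+1)\le C_\varepsilon m_*$. ∎

## S2. Proof of Theorem 3

Pairing the channels with unit vectors reduces the claim to scalar weights $r_i$ and does not increase the transfer error. Write $\delta=\delta(R)$. The scalar operators $A_{\mathcal S}$ are self-adjoint and preserve $L^2_0$.

Let $\rho\in(0,\frac14)$ be a small constant, fixed at the end in terms of $L$. Constants in $O(\cdot)$ depend only on $L$. By the choice of $c$ in the theorem, we may assume that $j<k$ are $\rho^2$-resolved and that $g(0)\le\rho^2$.

**Step 1: A constant potential preserves the gap.** Fix $i\in\{j,k\}$. Let $u$ be a unit vector in the span of the first $i$ eigenfunctions of $H_0$, or in that of $H_{t_*}$. By (3),

$$\langle u,(H_{t_*}-H_0)u\rangle=\tfrac34+O(\rho^2).$$

Using each of the two spans in the max–min principle gives $\mu_i(t_*)=\mu_i(0)+\frac34+O(\rho^2)$. Hence $g(t_*)=O(\rho^2)$.

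**Step 2: The two modes have almost the same average density.** Let $\mathcal C$ be the convex hull of

$$\big\{(\bar\phi_j^t)^2-(\bar\phi_k^t)^2:\ t\in Q,\ \|t-t_*\|_\infty\le\rho\big\},$$

and let $\Delta$ be its $L^1$ distance from zero. Separation in the finite-dimensional space of piecewise constants gives a direction $U$ with $\int Uz\le-\Delta$ for all $z\in\mathcal C$.

Consider the line $t_*+\theta U$, $0\le\theta\le\rho$, and abbreviate its points to $\theta$. The eigenvalues are Lipschitz in $\theta$. For almost every $\theta$, they are all differentiable, and any two that coincide have the same derivative.

Fix such a $\theta$. By first-order perturbation theory, the compression of $H_{\theta+e}-H_\theta$ to the eigenspace of $\mu_i(\theta)$ has eigenvalues $\mu_l(\theta+e)-\mu_l(\theta)+o(e)$, where $l$ runs over the indices of that eigenspace. The compression is therefore $e\mu_i'(\theta)$ times the identity, up to $o(e)$. Whichever eigenbasis was chosen, (3) gives

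$$\Big|\mu_i'(\theta)-\int U(\bar\phi_i^\theta)^2\Big|\le2L\rho^2,\qquad i=j,k.$$

Integrating along the line, we obtain

$$0\le g(t_*+\rho U)\le g(t_*)+\rho(-\Delta+4L\rho^2).$$

Thus $\Delta=O(\rho)$. There are therefore finitely many parameters $t_a$ within $\rho$ of $t_*$, and convex weights $\alpha_a$, such that the functions

$$D_i=\sum_a\alpha_a(\bar\phi_i^{t_a})^2,\qquad i=j,k,$$

satisfy $\|D_j-D_k\|_{L^1}=O(\rho)$. Also $\int D_i\ge1-\rho^4$.

**Step 3: Gaussian test functions.** With independent standard Gaussian variables $\zeta_a,\zeta_a'$, put

$$u=\sum_a\sqrt{\alpha_a}\,\zeta_a\phi_j^{t_a},\qquad v=\sum_a\sqrt{\alpha_a}\,\zeta_a'\phi_k^{t_a}.$$

Since $\sqrt{D_jD_k}\ge D_j-|D_j-D_k|$,

$$\mathbb E\int|\bar u\bar v|=\frac2\pi\int\sqrt{D_jD_k}\ge\frac2\pi-O(\rho).\tag{12}$$

Write $[z]=(\mathbb E\|z\|^2)^{1/2}$ and $\mu=\mu_j(t_*)$. Every deterministic operator $B$ satisfies $[Bu]^2=\sum_a\alpha_a\|B\phi_j^{t_a}\|^2$. It follows that

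$$[u]=1,\qquad[u-\bar u]\le\rho^2,\qquad[(H_{t_*}-\mu)u]=O(\rho),\qquad[(A_{\mathcal T}-r_j)u]\le\delta.$$

By Step 1, the same bounds hold for $v$, with the same $\mu$ and with $r_k$ in place of $r_j$.

**Step 4: A commutation identity.** Define the random parameter

$$t'=t_*+\tfrac14\operatorname{sign}(\bar u\bar v)\in Q,$$

which takes finitely many values. Let $X=H_{t'}-\mu$ and $A=A_{\mathcal T_{t'}}$. These self-adjoint operators commute, so

$$(r_j-r_k)\langle u,Xv\rangle=\langle Xu,(A-r_k)v\rangle-\langle(A-r_j)u,Xv\rangle.\tag{13}$$

By (3) and (12), $\mathbb E\langle u,Xv\rangle\ge1/(2\pi)-O(\rho)$. By (2), $\|H_{t'}-H_{t_*}\|\le2$, so $[Xu]$ and $[Xv]$ are at most $2+O(\rho)$. Since $\|A-A_{\mathcal T}\|\le\delta$ for every outcome, $[(A-r_j)u]$ and $[(A-r_k)v]$ are at most $2\delta$. Taking expectations in (13) and applying Cauchy–Schwarz gives

$$|r_j-r_k|\Big(\frac1{2\pi}-O(\rho)\Big)\le(8+O(\rho))\,\delta.$$

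As $16\pi<60$, a sufficiently small $\rho$ proves the inequality.

**Step 5: The partition.** Put each index up to $m_*=n^{2/(d+2)}$ in its own group. Group the remaining indices by the value of $\lfloor\mu_i(0)/\rho^2\rfloor$. By (4), they satisfy $\mu_i(0)\le Cm_*$, so there are at most $Cm_*$ groups in total. Each group is an interval of indices to which the inequality applies. ∎

## S3. Proof of Theorem 4

**Step 1: Many isolated eigenvalues.** The Neumann eigenvalues of $\Omega_\omega$ are

$$\lambda_\nu=\pi^2\sum_i\omega_i\nu_i^2,\qquad\nu\in\mathbb N_0^d.$$

Draw $\omega$ uniformly from $[1,2]^d$. Fix an integer $N\ge1$ and a lattice point $\nu\in[N,2N)^d$.

If $|\nu'-\nu|_\infty=r\ge1$, some coordinate has $|\nu_i^2-\nu_i'^2|\ge rN$. Conditioning on the other coordinates of $\omega$ gives

$$\mathbb P\big(|\lambda_\nu-\lambda_{\nu'}|\le w\big)\le\frac{w}{rN}.$$

For $w\le1$, this event is empty unless $r\le CN$. There are at most $Cr^{d-1}$ choices of $\nu'$ for each $r$. Since $d\ge2$, the probability that another eigenvalue lies within $w$ of $\lambda_\nu$ is at most $CwN^{d-2}$.

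Choose $w=cN^{2-d}$ so that this probability is at most $1/20$. By Markov's inequality, with probability at least $9/10$, at least half of the $N^d$ eigenvalues under consideration are isolated by $w$. Let $I$ be the set of their indices. Then $|I|\ge N^d/2$ and $\max I\le CN^d$.

Let $G$ be the exact Green operator on $L^2_0$. Since $\lambda_k\asymp N^2$ for $k\in I$, each $1/\lambda_k$ is a simple eigenvalue of $G$ at distance at least

$$\gamma=cN^{-d-2}$$

from the rest of its spectrum.

**Step 2: Size of the perturbation.** The cosine expansion gives $\|D^2Gf\|=\|f\|$. Galerkin orthogonality and the $H^2$ approximation estimate [16] yield

$$0\le\langle f,(G-G_{\mathcal S})f\rangle=\min_{v\in V(\mathcal S)}\|\nabla(Gf-v)\|^2\le Ch^2\|f\|^2.$$

Thus $B=G_{\mathcal S}-G$ has norm at most $Ch^2$. Take $N=\lfloor c_2(\delta/h^2)^{1/(d+2)}\rfloor$, which is at least one when $h^2\le c\delta$. Then $N^d\asymp m_h$ and $\|B\|\le c_3\delta\gamma$, where $c_3\le\frac14$ can be made as small as desired by decreasing $c_2$.

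**Step 3: Simultaneous control of the eigenfunctions.** For $k\in I$ and $l\ge1$, put

$$x_{lk}=\gamma^{-1}\big(1/\lambda_k^{\mathcal S}-1/\lambda_l\big).$$

By the min–max principle, $|x_{kk}|\le\frac14$ and $|x_{lk}|\ge\frac34$ for $l\ne k$. The eigenvalue equations give

$$\gamma x_{lk}\langle\phi_l,\phi_k^{\mathcal S}\rangle=\langle\phi_l,B\phi_k^{\mathcal S}\rangle.$$

Fix a smooth function $\chi$ that vanishes for $|x|\le\frac14$ and equals $1/x$ for $|x|\ge\frac34$. Since $\chi\in H^1(\mathbb R)$, we can write $\chi(x)=\int f(s)e^{\mathrm isx}\,ds$ with $f\in L^1(\mathbb R)$. Following [15], define

$$Z=\gamma^{-1}\int f(s)\,e^{-\mathrm isG/\gamma}\,B\,e^{\mathrm isG_{\mathcal S}/\gamma}\,ds.$$

Then $\|Z\|\le c_3\delta\|f\|_{L^1}\le\delta/2$ for small $c_3$. The coefficient of $\phi_l$ in $Z\phi_k^{\mathcal S}$ is $\gamma^{-1}\chi(x_{lk})\langle\phi_l,B\phi_k^{\mathcal S}\rangle$. Hence

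$$Z\phi_k^{\mathcal S}=\phi_k^{\mathcal S}-o_k\phi_k,\qquad o_k=\langle\phi_k,\phi_k^{\mathcal S}\rangle.$$

Choose the signs so that $o_k\ge0$. Then $0\le1-o_k\le1-o_k^2\le\|Z\|^2$. By orthonormality of both bases,

$$\Big\|\sum_{k\in I}y_k(\phi_k^{\mathcal S}-\phi_k)\Big\|\le\big(\|Z\|+\|Z\|^2\big)|y|\le\delta|y|.\qquad∎$$
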